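\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand\R{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\BB{\mathbb{B}}
\newcommand\D{\mathrm{d}}
\newcommand\q{\mathfrak{q}}
\newcommand\F{\mathcal{F}}
\newcommand\HH{\mathcal{H}}
\newcommand\KL{D_{\mathrm{KL}}}
\newcommand\HS{\mathrm{HS}}
\DeclareMathOperator{\ncap}{cap}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Capacity Criteria for Relative Entropy and Mutual Information\\ in Gaussian Statistical Field Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

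\begin{document}
\maketitle

\begin{abstract}
We determine on which sets two free scalar field theories can be told apart. Let $\Omega\subset\R^d$, $d\ge3$, be a bounded Lipschitz domain, and observe the fields only on a Borel set $K\subset\overline\Omega$. For different positive masses and common classical or free boundary conditions, the relative entropy is finite if and only if an explicit series of local Newtonian capacities of $K$ converges. For $K=\Omega$ this is the condition $d<4$ of Schr\"ofl and Floerchinger. We prove corresponding criteria for two non-negative continuous Robin coefficients that differ wherever $\overline K$ meets the boundary, and for Dirichlet against Robin conditions when $K\subset\Omega$. We also determine, up to constant factors, the mutual information of the massive field on $\R^d$, $d\geq 3$, between any two disjoint bounded Borel sets. This decides when it is finite for touching sets and gives a quantitative area law for Lipschitz domains.
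\end{abstract}

\tableofcontents

\section{Introduction}

A continuum field has infinitely many degrees of freedom in every open set, so a single configuration may identify the underlying theory with certainty. For two Gaussian theories this happens exactly when their relative entropy is infinite. It is therefore natural to ask how much of a field one must see before its mass, or its boundary condition, is determined.

Schr\"ofl and Floerchinger \cite{SF} answered this for an observer who sees a whole bounded region $\Omega\subset\R^d$. Their first main result \cite[Thm.~3]{SF} is that, for piecewise smooth $\Omega$ and a common classical boundary condition, fields of different masses have finite relative entropy exactly when $d<4$. On $C^1$-domains they found the threshold $d<3$ for two Robin conditions, and an infinite relative entropy between Dirichlet and Robin conditions \cite[Thms.~4, 6]{SF}. They also showed that the mutual information is finite for separated regions and infinite for rectangles with a common face \cite[Thms.~12, 13]{SF}, and they gave a formal argument for an area law.

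In this work, we replace each of these finiteness results, for $d\ge3$, by a necessary and sufficient condition on an \emph{arbitrary} Borel set of observation. The conditions involve one geometric quantity. For a cube $Q$ of side length $\ell(Q)$, let
\[
 c_K(Q)=\frac{\ncap(K\cap Q)}{\ell(Q)^{d-2}}
\]
be the relative Newtonian capacity of $K$ in $Q$. Sums over $Q$ run over the dyadic cubes below a fixed size. A cube that meets $\overline\Omega$ is a \emph{boundary cube} if $\dist(Q,\partial\Omega)<\ell(Q)$, and an \emph{interior cube} otherwise. Our main result concerns the mass.

\begin{theorem*}[Theorem \ref{thm:mass}]
Let $d\ge3$, let $\Omega\subset\R^d$ be a bounded Lipschitz domain, and let $K\subset\overline\Omega$ be a Borel set. Consider two fields with different positive masses and the same Neumann, Robin, periodic or free boundary condition. The relative entropy between their restrictions to $K$ is finite if and only if
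\[
 \sum_Q \ell(Q)^4\,c_K(Q)^2<\infty .
\]
For Dirichlet conditions the same holds with the sum restricted to interior cubes.
\end{theorem*}

For $K=\Omega$ the series behaves like $\sum_n2^{(d-4)n}$, which gives back the condition $d<4$. For general $K$ the dimension of space no longer settles the question. The series always converges if $d=3$, and for $d\ge6$ it converges only when there is no field to observe on $K$. For $d=4,5$ it depends on the fine structure of $K$. In $d=4$, for example, unit pieces of the time slices $t=1/\log j$, $j\ge2$, determine the mass, while those of the slices $t=1/j$ do not. Neither the Hausdorff dimension nor a count of the cubes that meet $K$ can replace capacity in the criterion.

\begin{theorem*}[Theorems \ref{thm:robin} and \ref{thm:dirichlet}]
Let $d$, $\Omega$ and $K$ be as above, and consider fields of equal positive mass. For two continuous non-negative Robin coefficients that differ at every point of $\overline K\cap\partial\Omega$, the relative entropy on $K$ is finite if and only if
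\[
 \sum_{Q\ \mathrm{boundary}}\ell(Q)^2\,c_K(Q)^2<\infty .
\]
If $K\subset\Omega$, the relative entropy on $K$ between the Dirichlet field and such a Robin field is finite if and only if $\sum_{Q\ \mathrm{boundary}}c_K(Q)^2<\infty$.
\end{theorem*}

For the mutual information we obtain a two-sided estimate. Here $3Q$ is the cube concentric with $Q$ and of three times its side length.

\begin{theorem*}[Theorem \ref{thm:mi}]
Let $d\ge3$, and consider the free field of mass $m>0$ on $\R^d$. For disjoint bounded Borel sets $A$ and $B$,
\[
 I(A:B)\asymp\sum_Q c_A(3Q)\,c_B(3Q),
\]
where the sum runs over dyadic cubes of side at most $r_0>2\diam(A\cup B)$, and the constants depend only on $d$ and $mr_0$.
\end{theorem*}

For disjoint Lipschitz domains this becomes the area law $I(A:B)\asymp\int_{\partial A}\dist(x,B)^{1-d}\,\D S(x)$, so a single point of contact makes the mutual information infinite. Two cusps, on the other hand, can touch and still share only a finite amount of information.

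The threshold $d=4$ is also known in spatial statistics. Zhang \cite{Zhang} and Anderes \cite{Anderes} treated the range parameter of Mat\'ern fields for $d\le3$ and $d\ge5$, and Pillai \cite{Pillai} recently treated $d=4$. Bolin and Kirchner \cite{BK} allowed variable coefficients on smooth domains with Dirichlet conditions. These results concern function-valued fields observed throughout a domain, or on a dense subset of it. For the free field, Guerra, Rosen and Simon \cite{GRS1,GRS2} proved that a change of boundary conditions gives equivalent measures on sets at positive distance from the boundary. Theorem \ref{thm:dirichlet} says exactly how far this distance condition can be relaxed for Dirichlet against Robin conditions.

Our proofs draw on several known ideas. The series are modelled on Wiener's test \cite{Landkof}. Resolvent differences have long been estimated through equilibrium potentials, see \cite{DvC}. The reduction of capacity to a tree network comes from \cite{Lyons,PP}. Proposition \ref{prop:formula} is a version, for arbitrary disjoint compact sets, of the relation between determinants, relative traces and Brownian loops found in \cite{Dubedat,LeJan,HSW}. For well-separated sets, that is, at a single scale, loop masses are estimated by products of capacities in \cite{Gao}.

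\emph{The paper has the following structure.} Section \ref{sec:fields} defines the field on a set and collects the potential theory we need. Section \ref{sec:info} expresses relative entropy and mutual information through Green's functions. The main results are proved in Section \ref{sec:appl}. Appendices \ref{app:tree} to \ref{app:five} contain the technical proofs.

\emph{Notation and Definitions.} We assume $d\ge3$ except in Remark \ref{rem:low}. We write $\BB(x,r)$ for an open ball, $\D S$ for surface measure, and $\delta(x)=\dist(x,\partial\Omega)$. The Newtonian capacity of a bounded Borel set is
\[
 \ncap(E)=\sup_\rho\ \rho(E)^2\Big/\iint|x-y|^{2-d}\,\D\rho(x)\,\D\rho(y),
\]
the supremum being over positive measures with compact support in $E$. It is increasing and countably subadditive, and $c_K(Q)\lesssim1$. Sets of capacity zero are called polar, and ``q.e.'' means outside a polar set. Sobolev functions are taken quasi-continuous.

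Dyadic cubes are half-open and have sides $r_n=2^{-n}r_0$, $n\ge0$. Here $r_0$ is a fixed power of two exceeding twice the diameter of the region considered; its choice does not affect the convergence of any series. The maximal interior cubes $W$ are the \emph{Whitney cubes}. They partition $\Omega$, and $\delta\asymp\ell(W)$ on $W$. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $\Omega$, $r_0$, the masses and the boundary conditions, but not on $K$.

\section{Functional Integrals and Potential Theory}\label{sec:fields}

In this section we define the restriction of a free field to a Borel set and relate it to hitting probabilities. Apart from their arrangement, the facts collected here are known.

\subsection{Free Scalar Fields on a Set}

Let $\Omega$ be a bounded Lipschitz domain and $m>0$. A theory is specified by the form
\[
 \q(u)=\int_\Omega\big(|\nabla u|^2+m^2u^2\big)\,\D x+\int_{\partial\Omega}\sigma u^2\,\D S
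\]
on a Hilbert space $\F$ with $\|u\|^2=\q(u)$. To each boundary condition we also attach a set $M$.
\begin{itemize}
\item \emph{Robin:} $\sigma\ge0$ is continuous, $\F=H^1(\Omega)$ and $M=\overline\Omega$. The Neumann condition is $\sigma=0$.
\item \emph{Dirichlet:} $\F=H^1_0(\Omega)$ and $M=\Omega$. We replace $K$ by $K\cap\Omega$.
\item \emph{Periodic:} $\Omega$ is a cube, $\sigma=0$, $M$ is the torus and $\F=H^1(M)$. We identify $M$ with a half-open cube and measure distances on the torus. Splitting a set into $2^d$ pieces shows that this changes capacities only by bounded factors.
\item \emph{Free:} $\sigma=0$, $\F=H^1(\R^d)$, and the integral is taken over $\R^d$. Here $M$ is a closed ball with $\overline\Omega$ in its interior.
\end{itemize}
We take $r_0>2\diam M$. The field is the centred Gaussian family $\varphi(f)$, $f\in\F^*$, with variance $\|f\|_{\F^*}^2$.

For a Borel set $K\subset M$, let $\HH_K\subset\F^*$ be the closed span of the positive measures of finite energy with compact support in $K$. The \emph{restriction} $\mu^K$ of the theory to $K$ is the joint law of $\varphi$ tested against these measures. If $K$ is open, $\HH_K$ is the closure of $C_0^\infty(K)$, so this agrees with the usual notion. If $K$ is polar, then $\HH_K=\{0\}$.

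\subsection{Boundary Conditions and Green's Functions}

Let $Z_t$ be the killed diffusion associated with $\q$, and $G$ its symmetric Green's function. For a Borel set $E\subset M$ put $\tau_E=\inf\{t>0:Z_t\in E\}$ and $P_Eu(x)=\EE_x[u(Z_{\tau_E})]$, where paths that never hit $E$ contribute zero.

To treat all boundary conditions together we use a weight $\psi$. In the Dirichlet case $\psi=\min\{1,G^0(\cdot,x_0)\}$, where $G^0$ is the massless Dirichlet Green's function and $x_0\in\Omega$ is fixed. In all other cases $\psi=1$. We use the following facts, see \cite[Secs.~2.2, 4.3]{FOT} and \cite[Ch.~VI]{BG}.
\begin{itemize}
\item On $\F$, the operator $P_E$ is the orthogonal projection onto $\F_E=\{u:u=0\text{ q.e.\ on }E\}^\perp$. The map $f\mapsto Gf$ is unitary from $\HH_E$ onto $\F_E$.
\item The kernel $R_E(x,y)=P_E[G(\cdot,y)](x)$ is symmetric, satisfies $0\le R_E\le G$, and is increasing and subadditive in $E$.
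\item We have $P_E\psi=G\rho_E$ for a positive measure $\rho_E$ on the closure $\overline E$ of $E$ in $M$. Moreover,
\[
 \Capa(E):=\int\psi\,\D\rho_E=\sup_\rho\Big(\int\psi\,\D\rho\Big)^2\Big/\iint G\,\D\rho\,\D\rho ,
\]
with $\rho$ as in the definition of $\ncap$. Both $\Capa(E)$ and $P_E\psi$ are increasing and countably subadditive in $E$.
\end{itemize}
Put $h_E=P_E\psi/\psi\le1$, and let a tilde denote division of a kernel by $\psi(x)\psi(y)$. The definitions give
\begin{equation}\label{eq:sandwich}
\begin{aligned}
 \Capa(E)\inf_{\overline E}\widetilde G(x,\cdot)&\le h_E(x)\le\Capa(E)\sup_{\overline E}\widetilde G(x,\cdot),\\
 h_E(x)\inf_{\overline E}\widetilde G(\cdot,y)&\le\widetilde R_E(x,y)\le h_E(x)\sup_{\overline E}\widetilde G(\cdot,y).
\end{aligned}
\end{equation}

Let $\psi(x,r)=\sup_{M\cap\BB(x,r)}\psi$ and $g(x,r)=r^{2-d}\psi(x,r)^{-2}$. We use two reference measures, each with an exponent $a$ and a carrier $M_\nu$:
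\[
 \D\nu=\psi^2\,\D x,\quad a=2,\quad M_\nu=M;\qquad\quad \D\nu=\D S,\quad a=1,\quad M_\nu=\partial\Omega .
\]
The second is used only in the Robin case.

\begin{lemma}\label{lem:green}
For $x,y\in M$ we have $\psi(x,2r)\lesssim\psi(x,r)$ and $\widetilde G(x,y)\asymp g(x,|x-y|)$. For $r\lesssim r_0$,
\begin{equation}\label{eq:growth}
 \nu(\BB(x,r))\,g(x,r)\lesssim r^a,\qquad\int_{\BB(x,r)}\widetilde G(x,z)\,\D\nu(z)\lesssim r^a .
\end{equation}
The first bound in \eqref{eq:growth} is two-sided if $x\in M_\nu$.
\end{lemma}
\begin{proof}
The doubling property and the bounds on $\nu(\BB(x,r))$ are elementary if $\psi=1$. In the Dirichlet case they follow from the Carleson estimate and Harnack's inequality \cite{JK}. These give $\psi(x,r)\asymp\psi(z)$ whenever $\delta(z)\asymp r+\delta(x)$ and $|z-x|\lesssim r+\delta(x)$. The second bound in \eqref{eq:growth}, with $g(x,|x-z|)$ in place of $\widetilde G$, follows by summing over dyadic shells.

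The estimate of $\widetilde G$ follows from the explicit kernels in the free and periodic cases, and from the two-sided Gaussian heat kernel bounds of \cite{BH} in the Neumann case. For $G^0$ it is Bogdan's estimate $G^0(x,y)\asymp\psi(x)\psi(y)\psi(z)^{-2}|x-y|^{2-d}$, with $z$ as above for $r=|x-y|$ \cite{Bogdan}.

It remains to add the killing measure $\kappa=\sigma\,\D S$ to the Neumann problem, and $\kappa=m^2\,\D x$ to the massless Dirichlet problem. The Feynman--Kac formula and Jensen's inequality give (cf.\ \cite{GH})
\[
 1\ge\frac{G_\kappa(x,y)}{G(x,y)}\ge\exp\Big(-\int\frac{\widetilde G(x,z)\widetilde G(z,y)}{\widetilde G(x,y)}\,\psi(z)^2\,\D\kappa(z)\Big),
\]
where $G$ is now the unperturbed kernel. One of $|x-z|$ and $|y-z|$ is at least $|x-y|/2$, so the fraction is $\lesssim\widetilde G(x,z)+\widetilde G(z,y)$. By \eqref{eq:growth} the integral is bounded.
\end{proof}

For a dyadic cube meeting $M$, choose $x\in Q\cap M$ and put
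\[
 \psi_Q=\psi(x,\ell(Q)),\qquad g_Q=g(x,\ell(Q)),\qquad\gamma(Q)=g_Q\Capa(K\cap Q).
\]
The choice of $x$ only affects constants. Lemma \ref{lem:green} and the variational formula for $\Capa$ give $\gamma(Q)\lesssim1$. They also give
\begin{equation}\label{eq:gamma}
 \gamma(Q)\asymp c_K(Q)\qquad\text{if $\psi=1$ or $Q$ is an interior cube},
\end{equation}
since $\psi\asymp\psi_Q$ on an interior cube.

\subsection{Capacities of Dyadic Cubes}

The next lemma measures the failure of additivity of capacity. We use it in the critical dimensions and prove it in Appendix \ref{app:tree}.

\begin{lemma}\label{lem:tree}
Let $K$ be a bounded Borel set and $Q$ a dyadic cube.
\begin{enumerate}
\item[(i)] If $\mathcal A$ is a family of disjoint dyadic subcubes of $Q$, then
\[
 \sum_{W\in\mathcal A}\ncap(K\cap W)\lesssim\ncap(K\cap Q)+\sum_{Q'}\ell(Q')^{d-2}c_K(Q')^2,
\]
where $Q'$ runs over the dyadic subcubes of $Q$ that strictly contain a member of $\mathcal A$.
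\item[(ii)] Let $b>d-2$. If a family $\mathcal T$ of dyadic subcubes of $Q$ contains all ancestors in $Q$ of its members, then
\[
 \sum_{Q'\in\mathcal T}\ell(Q')^bc_K(Q')\lesssim\ell(Q)^b+\sum_{Q'\in\mathcal T}\ell(Q')^bc_K(Q')^2 .
\]
\item[(iii)] If $K$ is not polar, then $\sum_{Q'}\ell(Q')^{d-2}c_K(Q')^2=\infty$, the sum being over all dyadic cubes.
\end{enumerate}
\end{lemma}

\section{Information Theory and Relative Entropy}\label{sec:info}

We now express both information-theoretic quantities through the kernels $R_E$.

\subsection{Equivalence of Measures and Relative Entropy}

We use the Feldman--H\'ajek theorem in the following form, see \cite[Ch.~6]{Bogachev} and \cite[Apps.~E, F]{SF}. Let $\mu,\mu'$ be centred Gaussian laws of a linear family of observables, and complete this family in the covariance norm of $\mu$. The laws are equivalent if and only if the covariance of $\mu'$ is represented by a bounded, boundedly invertible operator $\hat S$ with $\hat S-1$ Hilbert--Schmidt. In that case
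\[
 \KL(\mu'\|\mu)=\frac12\sum_i(s_i-1-\log s_i),
\]
where $s_i$ are the eigenvalues of $\hat S$, and $\KL(\mu\|\mu')$ is the same sum with $1/s_i$ in place of $s_i$. Otherwise the laws are mutually singular and both relative entropies are infinite. In particular, finiteness is symmetric and transitive, and it passes from $K$ to its subsets.

\begin{lemma}\label{lem:entropy}
Let $\kappa=V\,\D x$, or $\kappa=V\,\D S$ in the Robin case, with $V\ge0$ bounded. Define $T$ on $\F$ by $\q(u,Tu)=\int u^2\,\D\kappa$. Then
\begin{equation}\label{eq:HS}
 \|P_KTP_K\|_\HS^2=\iint R_K(x,y)^2\,\D\kappa(x)\,\D\kappa(y).
\end{equation}
If $\mu$ and $\mu'$ belong to $\q$ and $\q'(u)=\q(u)+\int u^2\,\D\kappa$, then the relative entropy between $\mu^K$ and $\mu'^K$, in either order, is comparable to \eqref{eq:HS}. The constants depend only on a bound for $\|T\|$.
\end{lemma}
\begin{proof}
The restriction map $\iota:\F\to L^2(\kappa)$ is bounded, with $T=\iota^*\iota$ and $\iota^*f=G(f\kappa)$. The operator $P_KTP_K$ has the same Hilbert--Schmidt norm as $\iota P_K\iota^*$, whose kernel is $R_K$. This proves \eqref{eq:HS}.

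Identify $\HH_K$ with $\F_K$. Then $\hat S=P_K(1+T)^{-1}P_K$ on $\F_K$, and its spectrum lies in $[(1+\|T\|)^{-1},1]$. Hence both relative entropies are comparable to $\|1-\hat S\|_\HS^2$. Finally,
\[
 (1+\|T\|)^{-1}P_KTP_K\le1-\hat S\le P_KTP_K\qquad\text{on }\F_K,
\]
and the Hilbert--Schmidt norm is monotone on positive operators.
\end{proof}

The central estimate is the following, proved in Appendix \ref{app:kernel}. Let $\mathcal Q_\nu$ be the family of dyadic cubes that meet $M$ and satisfy $\dist(Q\cap M,M_\nu)<\ell(Q)$. For $\D\nu=\D S$ these are the boundary cubes.

\begin{proposition}\label{prop:kernel}
For either reference measure, $J_\nu(K)=\iint\widetilde R_K^{\,2}\,\D\nu\,\D\nu$ satisfies
\begin{equation}\label{eq:kernel}
 \sum_{Q\in\mathcal Q_\nu}\ell(Q)^{2a}\gamma(Q)^2\lesssim J_\nu(K)\lesssim\sum_{Q\in\mathcal Q_\nu}\ell(Q)^{2a}\gamma(Q).
\end{equation}
If $d-2>a$, then $J_\nu(K)$ is comparable to the series on the left.
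\end{proposition}

\subsection{Mutual Information}

For the free field on $\R^d$, let $I(A:B)$ be the relative entropy of the joint law of the restrictions to $A$ and $B$ with respect to the product of the marginals. It is the supremum of the mutual informations of finitely many observables, and it is continuous along increasing families of observables. An index $\alpha$ will indicate the theory with squared mass $\alpha$.

\begin{proposition}\label{prop:formula}
Let $A,B\subset\R^d$ be disjoint and compact. For $\alpha\ge m^2$, the kernel $k^\alpha_{A,B}=R_A^\alpha+R_B^\alpha-R^\alpha_{A\cup B}$ defines a trace class operator on $L^2(\R^d)$, and
\[
 I(A:B)=\frac12\int_{m^2}^\infty\tr k^\alpha_{A,B}\;\D\alpha .
\]
\end{proposition}

The proof is in Appendix \ref{app:formula}. By the strong Markov property, for any bounded Borel sets $E$ and $F$,
\begin{equation}\label{eq:paths}
 \int k^\alpha_{E,F}(x,y)f(y)\,\D y=\EE_x\int_{\tau_E\vee\tau_F}^\infty f(Z_t)\,\D t ,
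\end{equation}
where $Z$ is killed at rate $\alpha$. Thus $k^\alpha_{E,F}$ counts the paths that have visited both sets.

\section{Capacity Criteria in Statistical Field Theory}\label{sec:appl}

We treat masses, boundary conditions and mutual information in turn.

\subsection{Field Theories with Different Masses}

\begin{theorem}\label{thm:mass}
Let $d\ge3$, let $\Omega\subset\R^d$ be a bounded Lipschitz domain, and let $K\subset\overline\Omega$ be Borel. Let $\mu_1,\mu_2$ have positive masses $m_1\ne m_2$ and the same Dirichlet, Neumann, Robin, periodic or free boundary condition. Then $\KL(\mu_1^K\|\mu_2^K)$ is finite if and only if
\begin{equation}\label{eq:mass}
 \sum_Q\ell(Q)^4c_K(Q)^2<\infty ,
\end{equation}
where in the Dirichlet case only interior cubes are included.
\end{theorem}
\begin{proof}
We take the smaller mass as reference and apply Lemma \ref{lem:entropy} with $\kappa=|m_1^2-m_2^2|\,\D x$. The relative entropy is finite exactly when $R_K$ is square integrable, and the integral of $R_K^2$ over $M\times M$ is $J_\nu(K)$ with $\D\nu=\psi^2\D x$. In the free case, the integral over the complement of $M\times M$ is always finite. Indeed, \eqref{eq:sandwich} gives $R_K(x,y)\le h_K(x)\sup_{\overline K}G(\cdot,y)$, the first factor is in $L^2(\R^d)$, and the second is in $L^2(\R^d\setminus M)$. So we have to decide when $J_\nu(K)<\infty$.

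Necessity of \eqref{eq:mass} follows from \eqref{eq:kernel} and \eqref{eq:gamma}. Conversely, assume \eqref{eq:mass}. If $d=3$, the upper bound in \eqref{eq:kernel} is $\lesssim\sum_nr_n^{4-3}<\infty$.

Suppose next that $d\geq4$ and $\psi=1$. For $d\ge5$, the last statement of Proposition \ref{prop:kernel} applies. For $d=4$, Lemma \ref{lem:tree}(ii) with $b=4$, applied in each cube of side $r_0$ that meets $K$, gives $\sum_Q\ell(Q)^4c_K(Q)<\infty$. We conclude by \eqref{eq:kernel}.

It remains to treat the Dirichlet case with $d\ge4$.

If $d=4$, there are $O(r_n^{-3})$ boundary cubes of side $r_n$, so their contribution to the upper bound in \eqref{eq:kernel} is finite. For the interior cubes we apply Lemma \ref{lem:tree}(ii) in each Whitney cube $W$ and use $\sum_W\ell(W)^4=|\Omega|$.

If $d=5$, Appendix \ref{app:five} shows that \eqref{eq:mass} implies the convergence of $\sum\ell(Q)^4\gamma(Q)^2$ over the boundary cubes as well. Proposition \ref{prop:kernel} then applies.

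If $d\ge6$, let $K'\subset K\cap\Omega$ be compact. All but finitely many cubes meeting $K'$ are interior, and $\ell(Q)^{d-2}\lesssim\ell(Q)^4$. By Lemma \ref{lem:tree}(iii), $K'$ is polar. Hence $K\cap\Omega$ is polar and $J_\nu(K)=0$.
\end{proof}

Let $N_n(K)$ be the number of dyadic cubes of side $r_n$ that meet $K$.

\begin{corollary}\label{cor:mass}
In the setting of Theorem \ref{thm:mass}, the following statements hold.
\begin{enumerate}
\item[(i)] For $d=3$ the relative entropy is finite for every $K$.
\item[(ii)] For $d=4,5$ it is finite if $\sum_n2^{-4n}N_n(K)<\infty$. It is infinite if $K\cap\Omega$ has positive four-dimensional Hausdorff measure.
\item[(iii)] For $d\ge6$ it is finite if and only if $K\cap M$ is polar, and then it vanishes.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) and the first half of (ii) follow from $c_K\lesssim1$. Part (iii) follows from Lemma \ref{lem:tree}(iii), as in the preceding proof.

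For the second half of (ii), Frostman's lemma \cite[Thm.~8.8]{Mattila} gives a non-zero measure $\theta$ with compact support $K'\subset K\cap\Omega$ and $\theta(\BB(x,r))\le r^4$. The energy of $\theta|_Q$ is $\lesssim\theta(Q)\ell(Q)^{6-d}$, so $\ell(Q)^4c_{K'}(Q)\gtrsim\theta(Q)$. Thus $\sum_Q\ell(Q)^4c_{K'}(Q)$ diverges. By Lemma \ref{lem:tree}(ii), so does the series \eqref{eq:mass}.
\end{proof}

Let us look at some examples with compact $K\subset\Omega$. By subadditivity, we may replace $c_K(Q)$ by $c_K(3Q)$ in \eqref{eq:mass}. If $K$ is Ahlfors regular of dimension $s>d-2$, then $c_K(3Q)\asymp1$ for every $Q$ meeting $K$. The relative entropy is then finite exactly when $s<4$. For such sets, the number four is a threshold for the dimension of the observed set.

Next let $d=4$ and $K=[0,1]^3\times F$, where $F\subset\R$ is a compact set of Euclidean times. Again $c_K(3Q)\asymp1$ for cubes meeting $K$, and \eqref{eq:mass} becomes $\sum_n2^{-n}N_n(F)<\infty$. This is the Beurling--Carleson condition: $F$ is a null set, and the lengths $l_j$ of its gaps satisfy $\sum_jl_j\log(1/l_j)<\infty$. It holds for the closure of $\{1/j\}$ and fails for the closure of $\{1/\log j\}$. In both cases $K$ has Hausdorff dimension three.

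The covering condition in (ii) is not necessary. In $d=4$, take the origin together with finite grids in the balls $\BB(0,1/k)$, chosen so fine that $\sum_n2^{-4n}N_n=\infty$. Replace the $j$-th grid point by a three-dimensional disc of radius $\varepsilon_j$, with $\sum_j\varepsilon_j^2<\infty$. The series $\sum_Q\ell(Q)^4c_E(Q)$ is countably subadditive in $E$ and is $O(\varepsilon^2)$ for a disc of radius $\varepsilon$. So this non-polar compact set has finite relative entropy.

\begin{remark}\label{rem:low}
Lemma \ref{lem:entropy} also holds for $d\le2$, where $G$ has at most a logarithmic singularity. Since $R_K\le G$, the relative entropy is then finite for every $K$, both for different masses and for different Robin coefficients. Hence the case $K=\Omega$ recovers \cite[Thm.~3]{SF} for piecewise smooth domains without cusps, and extends it to Lipschitz domains and free boundary conditions.
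\end{remark}

\subsection{Field Theories with Different Boundary Conditions}

In this subsection all fields have the same mass $m>0$, and $\Omega\subset\R^d$ is a bounded Lipschitz domain with $d\ge3$.

\begin{theorem}\label{thm:robin}
Let $K\subset\overline\Omega$ be Borel. Let $\mu_1,\mu_2$ be Robin fields with continuous coefficients $\sigma_1,\sigma_2\ge0$ that differ at every point of $\overline K\cap\partial\Omega$. Then $\KL(\mu_1^K\|\mu_2^K)$ is finite if and only if
\begin{equation}\label{eq:robin}
 \sum_{Q\ \mathrm{boundary}}\ell(Q)^2c_K(Q)^2<\infty .
\end{equation}
\end{theorem}
\begin{proof}
We take the field $\mu_0$ with coefficient $\sigma_0=\min\{\sigma_1,\sigma_2\}$ as reference, and put $V_i=\sigma_i-\sigma_0$. For every Borel set $K$, condition \eqref{eq:robin} is equivalent to $\iint R_K^2\,\D S\,\D S<\infty$. For $d\ge4$ this is Proposition \ref{prop:kernel} with $a=1$. For $d=3$ it follows from \eqref{eq:kernel} and Lemma \ref{lem:tree}(ii) with $b=2$, because the ancestors of a boundary cube are boundary cubes.

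If \eqref{eq:robin} holds, Lemma \ref{lem:entropy} therefore gives $\mu_1^K\sim\mu_0^K\sim\mu_2^K$.

Suppose \eqref{eq:robin} fails. By compactness and subadditivity, there is $z\in\overline K\cap\partial\Omega$ such that it fails for $K'=K\cap\BB(z,\varepsilon)$ for every $\varepsilon>0$. We may assume $\sigma_1(z)<\sigma_2(z)$. Choose $\varepsilon$ so that $V_1=0$ and $\inf V_2>0$ on $\partial\Omega\cap\BB(z,2\varepsilon)$. By \eqref{eq:sandwich} and symmetry, $R_{K'}$ is bounded outside $\BB(z,2\varepsilon)\times\BB(z,2\varepsilon)$. Hence the integral \eqref{eq:HS} for $K'$ is finite for $V_1\,\D S$ and infinite for $V_2\,\D S$. This gives $\mu_1^{K'}\sim\mu_0^{K'}\perp\mu_2^{K'}$, so the relative entropy is infinite on $K'$ and thus on $K$.
\end{proof}

The Dirichlet condition is not a bounded perturbation of a Robin form, and it needs a different argument. For Whitney cubes put
\[
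 p_W=\ncap(K\cap W),\qquad L(W,W')=\dist(W,W')+\ell(W)+\ell(W').
\]

\begin{lemma}\label{lem:whitney}
Let $K\subset\Omega$ be Borel. Then $\Sigma=\sum_{W,W'}p_Wp_{W'}L(W,W')^{4-2d}$ is finite if and only if $\sum_{Q\ \mathrm{boundary}}c_K(Q)^2<\infty$.
\end{lemma}
\begin{proof}
For a boundary cube put $p(Q)=\ell(Q)^{2-d}\sum_{W\subset Q}p_W$. We first show that $\Sigma\asymp\sum_Qp(Q)^2$. A cube containing $W$ and $W'$ has side $\gtrsim L(W,W')$, so expanding the squares gives $\sum_Qp(Q)^2\lesssim\Sigma$. Conversely, $W$ and $W'$ have strict ancestors $Q$ and $Q'$ of equal side $\ell\asymp L(W,W')$. These are boundary cubes at distance $\lesssim\ell$. So $\Sigma$ is bounded by a multiple of the sum of $p(Q)p(Q')$ over such pairs, which is $\lesssim\sum_Qp(Q)^2$.

By subadditivity and Lemma \ref{lem:tree}(i),
\[
 c_K(Q)\le p(Q)\lesssim c_K(Q)+\sum_{\substack{Q'\subseteq Q\\ Q'\ \mathrm{boundary}}}\Big(\frac{\ell(Q')}{\ell(Q)}\Big)^{d-2}c_K(Q')^2 .
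\]
Each $Q'$ has one ancestor in each generation. By Minkowski's inequality, the last sum therefore has $\ell^2$-norm in $Q$ at most $2\sum_{Q'\ \mathrm{boundary}}c_K(Q')^2$.
\end{proof}

\begin{theorem}\label{thm:dirichlet}
Let $K\subset\Omega$ be Borel, let $\mu_{\mathrm D}$ be the Dirichlet field, and let $\mu_\sigma$ be a Robin field with continuous $\sigma\ge0$. Then $\KL(\mu_{\mathrm D}^K\|\mu_\sigma^K)$ is finite if and only if
\[
 \sum_{Q\ \mathrm{boundary}}c_K(Q)^2<\infty .
\]
\end{theorem}
\begin{proof}
We work with the Robin form and write $P=P_{\partial\Omega}$, $R=R_{\partial\Omega}$. The kernel of the projection $P$ is $H_0^1(\Omega)$. So the Robin covariance exceeds the Dirichlet covariance by $R$, and the Dirichlet covariance is represented on $\F_K$ by $\hat S=1-P_KPP_K$.

With $L=|x-y|+\delta(x)+\delta(y)$ we have
\begin{equation}\label{eq:Rbdry}
 R(x,y)\asymp L^{2-d}.
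\end{equation}
The upper bound combines $R\le G$, the bound $R(x,y)\lesssim\delta(y)^{2-d}$ from \eqref{eq:sandwich}, and symmetry. For the lower bound, apply \eqref{eq:sandwich} to $E=\partial\Omega\cap\BB(x,2L)$. Testing with surface measure shows $\Capa(E)\gtrsim L^{d-2}$.

By Lemma \ref{lem:whitney}, it suffices to show that the two laws are equivalent exactly when $\Sigma<\infty$. Let $W^*$ and $W^{**}$ be the open neighbourhoods of $W$ of radii $\ell(W)/2$ and $3\ell(W)/4$. On these sets $\delta\asymp\ell(W)$, and they have bounded overlap.

\emph{Necessity.} Let $\lambda_W$ be the Newtonian equilibrium measure of a compact subset of $K\cap W$, with mass at least $p_W/2$. Its potential is at most one. By the Schur test, $\int u^2\,\D\lambda_W\lesssim\int|\nabla u|^2\,\D x$ for $u\in H^1(\R^d)$. We apply this after a cut-off to $W^*$ and sum over $W$. For $\lambda=\sum_W\lambda_W$, Hardy's inequality on Lipschitz domains then gives
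\[
 \int u^2\,\D\lambda\lesssim\int_\Omega\Big(|\nabla u|^2+\frac{u^2}{\delta^2}\Big)\D x\lesssim\q(u),\qquad u\in H_0^1(\Omega).
\]
By duality, $f\mapsto f\lambda$ is bounded from $L^2(\lambda)$ into the observables on $K$ with the Dirichlet covariance norm. If the laws are equivalent, the difference of the covariances is Hilbert--Schmidt for that norm. Its pull-back to $L^2(\lambda)$ has kernel $R$. Hence $\iint R^2\,\D\lambda\,\D\lambda<\infty$, and \eqref{eq:Rbdry} gives $\Sigma<\infty$.

\emph{Sufficiency.} Assume $\Sigma<\infty$. Cutting off the equilibrium potential of $K\cap W$ gives $\chi_W\in H_0^1(W^*)$ such that $0\le\chi_W\le1$, $\chi_W=1$ q.e.\ on $K\cap W$, and
\[
 \int\big(|\nabla\chi_W|^2+\ell(W)^{-2}\chi_W^2\big)\,\D x\lesssim p_W .
\]
Enumerate the Whitney cubes and put
\[
 K_N=K\cap\bigcup_{i\le N}W_i,\qquad\chi_N=\max_{i\le N}\chi_{W_i},\qquad V_N=\sum_{i\le N}p_{W_i}\ell(W_i)^{-d}\,\mathbf 1_{W_i^{**}} .
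\]
Let $T_N$ be the operator of Lemma \ref{lem:entropy} for $V_N\,\D x$. By \eqref{eq:HS} and \eqref{eq:Rbdry}, $\|PT_NP\|_\HS^2\lesssim\Sigma$.

A function $u\in\F_{\partial\Omega}$ solves $(-\Delta+m^2)u=0$ in $\Omega$. Interior estimates give
\[
 \sup_{W^*}\big(u^2+\ell(W)^2|\nabla u|^2\big)\lesssim\ell(W)^{-d}\int_{W^{**}}u^2\,\D x .
\]
The function $v_N=\chi_Nu\in H_0^1(\Omega)$ equals $u$ q.e.\ on $K_N$. Therefore $P_{K_N}u=P_{K_N}v_N$, and
\begin{equation}\label{eq:vN}
 \|P_{K_N}u\|^2\le\q(v_N)\lesssim\int V_Nu^2\,\D x\lesssim\Sigma^{1/2}\|u\|^2 .
\end{equation}
Thus $PP_{K_N}P\lesssim PT_NP$. Since $P_{K_N}\to P_K$ strongly, $PP_KP$ is Hilbert--Schmidt, and so is $P_KPP_K$.

It remains to show that $\hat S$ is invertible. Otherwise, by compactness, there is a non-zero $u\in\F_K\cap\F_{\partial\Omega}$. Then $\q(u,v_N)=0$, and so
\[
 \|P_{K_N}u\|^2=\q(P_{K_N}u,v_N)=\q(P_{K_N}u-u,v_N).
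\]
The right-hand side tends to zero, because $P_{K_N}u\to u$ and $v_N$ is bounded by \eqref{eq:vN}. The left-hand side tends to $\|u\|^2$, which is a contradiction.
\end{proof}

Both series diverge for $K=\Omega\cap\BB(z,\varepsilon)$, $z\in\partial\Omega$. This recovers \cite[Thms.~4, 6]{SF} for $d\ge3$. The two criteria are, however, different. Near a flat piece of the boundary, a non-tangential cone with its vertex on $\partial\Omega$ meets boundedly many boundary cubes of each size, and $c_K\asymp1$ for at least one of them. The field on the cone thus distinguishes Dirichlet from Robin conditions with certainty, but it does not distinguish two Robin conditions. A ball tangent to the flat boundary meets about $r_n^{-(d-1)/2}$ boundary cubes of side $r_n$, a fixed proportion of them with $c_K\asymp1$. For such a ball, \eqref{eq:robin} holds exactly when $d<5$.

\subsection{Mutual Information}

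We now turn to the free field of mass $m>0$ on $\R^d$.

\begin{theorem}\label{thm:mi}
Let $d\ge3$, let $A,B\subset\R^d$ be disjoint bounded Borel sets, and let $r_0>2\diam(A\cup B)$. Then
\[
 I(A:B)\asymp\sum_Qc_A(3Q)\,c_B(3Q),
\]
with constants depending only on $d$ and $mr_0$. In particular, the two sides are finite or infinite together.
\end{theorem}
\begin{proof}
Both sides are the suprema of their values on compact subsets of $A$ and $B$. So we may assume that $A$ and $B$ are compact and use Proposition \ref{prop:formula}.

A trace class operator with kernel $k$ satisfies $\tr k=\lim_{t\to0}\iint e^{t\Delta}(x,y)k(x,y)\,\D x\,\D y$, as its singular value expansion shows. Consequently, an almost everywhere bound on $k$, from above or below, by a finite sum $\sum_ia_i(x)b_i(y)$ with $a_i,b_i\in L^2$ gives the corresponding bound on $\tr k$ by $\sum_i\langle a_i,b_i\rangle$.

Let $E,F$ be bounded Borel sets with disjoint closures, and put $j^\alpha_{E,F}(x,y)=\EE_x[R^\alpha_F(Z_{\tau_E},y)]$. This is the kernel obtained from \eqref{eq:paths} by starting the time integral when $F$ is first hit after $\tau_E$. Hence
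\begin{equation}\label{eq:order}
 j^\alpha_{E,F}\le k^\alpha_{E,F}\le j^\alpha_{E,F}+j^\alpha_{F,E}.
\end{equation}
The symmetry of $R_F^\alpha$ and \eqref{eq:sandwich} give
\begin{equation}\label{eq:j}
 h^\alpha_E(x)h^\alpha_F(y)\inf_{\overline E\times\overline F}G_\alpha\le j^\alpha_{E,F}(x,y)\le h^\alpha_E(x)h^\alpha_F(y)\sup_{\overline E\times\overline F}G_\alpha .
\end{equation}

\emph{Lower bound.} Fix $n$, and let $\alpha-m^2\in[r_n^{-2},2r_n^{-2}]$. For a cube $Q$ of side $r_n$ we have $G_\alpha(x,y)\asymp|x-y|^{2-d}$ on $3Q\times3Q$. By \eqref{eq:paths}, $k^\alpha_{A,B}\ge k^\alpha_{E,F}$ with $E=A\cap3Q$ and $F=B\cap3Q$. From \eqref{eq:order}, \eqref{eq:j} and \eqref{eq:sandwich} we obtain
\[
 k^\alpha_{A,B}(x,y)\gtrsim r_n^{2-d}c_A(3Q)\,c_B(3Q),\qquad x,y\in Q .
\]
The cubes of side $r_n$ are disjoint, so
\[
 \tr k^\alpha_{A,B}\gtrsim r_n^2\sum_{\ell(Q)=r_n}c_A(3Q)\,c_B(3Q).
\]
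The intervals of $\alpha$ have length $r_n^{-2}$ and are disjoint for different $n$. Integrating over them proves the lower bound.

\emph{Upper bound.} For $(x,y)\in A\times B$, take the first generation in which the dyadic cubes $Q'\ni x$ and $Q''\ni y$ have disjoint closures. This is not generation zero. The two cubes have a common side $\ell$ and distance at least $\ell$, and both lie in $3Q$, where $Q$ is the parent of $Q'$. Each $Q$ arises from boundedly many pairs. Since $\dist(A,B)>0$, there are finitely many pairs in all.

A path that visits $A$ and $B$ visits $E=A\cap Q'$ and $F=B\cap Q''$ for one of these pairs. By \eqref{eq:paths}, $k^\alpha_{A,B}\le\sum k^\alpha_{E,F}$. Write $G_\alpha(r)$ for the value of $G_\alpha$ at distance $r$. Then \eqref{eq:order} and \eqref{eq:j} give
\[
 \tr k^\alpha_{A,B}\le2\sum G_\alpha(\ell)\,\langle h_E^\alpha,h_F^\alpha\rangle_{L^2}.
\]
The function $G_\alpha*G_\alpha=-\partial_\alpha G_\alpha$ is radially decreasing, and $h^\alpha_E=G_\alpha\rho_E$. Therefore
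\[
 \langle h_E^\alpha,h_F^\alpha\rangle_{L^2}\le-\partial_\alpha G_\alpha(\ell)\,\Capa_\alpha(E)\Capa_\alpha(F).
\]
Splitting $Q'$ into cubes of side at most $\alpha^{-1/2}$ shows that $\Capa_\alpha(E)\lesssim(1+\sqrt\alpha\,\ell)^d\ncap(E)$, and likewise for $F$. By scaling and the exponential decay of $G_\alpha(1)$ in $\sqrt\alpha$,
\[
 \int_0^\infty(1+\sqrt\alpha\,\ell)^{2d}\big(-\partial_\alpha[G_\alpha(\ell)^2]\big)\,\D\alpha=C_d\,\ell^{4-2d},\qquad C_d<\infty .
\]
Thus the pair $(Q',Q'')$ contributes $\lesssim c_A(Q')c_B(Q'')\lesssim c_A(3Q)c_B(3Q)$ to $I(A:B)$. Summing over the pairs completes the proof.
\end{proof}

\begin{corollary}[Area law]\label{cor:area}
Let $d\ge3$.
\begin{enumerate}
\item[(i)] For disjoint compact sets, $I(A:B)=I(\partial A:\partial B)$.
\item[(ii)] For disjoint bounded Lipschitz domains,
\[
 I(A:B)\asymp\int_{\partial A}\frac{\D S(x)}{\dist(x,B)^{d-1}} .
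\]
The constants depend on $d$, $m$, $r_0$ and the two shapes, but not otherwise on their relative position.
\end{enumerate}
\end{corollary}
\begin{proof}
A continuous path visits both of two disjoint compact sets if and only if it visits both boundaries. So (i) follows from \eqref{eq:paths} and Proposition \ref{prop:formula}.

For (ii), let $s(r)$ be the area of $\{x\in\partial A:\dist(x,B)<r\}$. If $3Q$ meets both domains, it contains a point of $\partial A$ within distance $3\sqrt d\,\ell(Q)$ of $B$. There are $\lesssim r_n^{1-d}s(Cr_n)$ such cubes of side $r_n$. Conversely, suppose that $Q$ contains a point of $\partial A$ at distance less than $\ell(Q)/2$ from $B$. Then $3Q$ contains a ball of radius $\gtrsim\ell(Q)$ in each domain, so $c_A(3Q)c_B(3Q)\gtrsim1$. There are $\gtrsim r_n^{1-d}s(r_n/2)$ such cubes. Summing over $n$ gives both bounds.
\end{proof}

For a bounded open set $A$ with continuous boundary, $\HH_A=\HH_{\overline A}$ \cite[Thm.~3.29]{McLean}. Part (i) therefore confirms, for separated regions of this kind, the identity derived formally in \cite[Sec.~4.3]{SF}. Part (ii) shows that two disjoint Lipschitz domains have finite mutual information only if they are separated, since $\int_{\partial A}|x-z|^{1-d}\,\D S(x)=\infty$ for $z\in\partial A$.

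Separation is not necessary in general. Consider the two cusps
\[
 A_\pm=\{(x',x_d):0<\pm x_d<1,\ |x'|<x_d^2\},
\]
which touch at the origin. For each $n$, boundedly many cubes $3Q$ with $\ell(Q)=r_n$ meet both. In such a cube each cusp lies in a cylinder of length $O(r_n)$ and radius $O(r_n^2)$. The relative capacity of this cylinder is $O(1/n)$ for $d=3$, and exponentially small in $n$ for $d\ge4$. Hence $I(A_+:A_-)<\infty$ for every $d\ge3$.

\section{Conclusion}

For the free field in $d\ge3$, the local capacities $c_K(Q)$ decide each of the finiteness questions considered here. A change of mass is detected by the series with weight $\ell(Q)^4$. A change of Robin coefficient is detected by the weight $\ell(Q)^2$ along the boundary, and the passage to Dirichlet conditions by the weight one. The dimensional thresholds of \cite{SF} are the special case in which the whole domain is observed. The same quantities give the mutual information up to constants.

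We have not obtained analogues of Theorems \ref{thm:dirichlet} and \ref{thm:mi} for $d=2$, where Lemma \ref{lem:green} fails and the logarithm couples different scales. Nor do we identify sharp constants. It would also be interesting to know which of the criteria persist for interacting fields.

\appendix

\section{Capacities on the Dyadic Tree}\label{app:tree}

In this appendix we prove Lemma \ref{lem:tree}, using the tree energy of \cite{Lyons,PP}. For a positive measure $\rho$ put
\[
 \mathcal E_Q(\rho)=\sum_{Q'\subseteq Q}\ell(Q')^{2-d}\rho(Q')^2 .
\]
If $\rho$ is carried by $Q$, this is comparable to its Newtonian energy. In one direction, $\sum_{Q'\ni x,y}\ell(Q')^{2-d}\lesssim|x-y|^{2-d}$. In the other, the Cauchy--Schwarz inequality gives
\[
 (\rho\otimes\rho)\{|x-y|\le\sqrt d\,r_n\}\lesssim\sum_{\ell(Q')=r_n}\rho(Q')^2 ,
\]
and we multiply by $r_n^{2-d}$ and sum. So the supremum $t(Q)$ of $\rho(Q)^2/\mathcal E_Q(\rho)$ over measures carried by $K\cap Q$ satisfies $t(Q)\asymp\ncap(K\cap Q)$.

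Let $Q_i$ be the children of $Q$ and $s=\sum_it(Q_i)$. We have $\mathcal E_Q(\rho)=\ell(Q)^{2-d}\rho(Q)^2+\sum_i\mathcal E_{Q_i}(\rho)$. Minimizing over probability measures gives $1/t(Q)=\ell(Q)^{2-d}+1/s$ when $s>0$. Thus, in all cases, $s=t(Q)+\ell(Q)^{2-d}t(Q)s$. Since $s\lesssim\ncap(K\cap Q)$, we obtain
\begin{equation}\label{eq:recursion}
 \sum_it(Q_i)\le t(Q)+C\ell(Q)^{d-2}c_K(Q)^2 .
\end{equation}

For (i) we may assume that $\mathcal A$ is finite and does not contain $Q$. We add \eqref{eq:recursion} over the strict ancestors in $Q$ of the members of $\mathcal A$. The terms $t(Q')$ of the ancestors other than $Q$ cancel, and (i) follows.

For (ii), apply (i) to the members of $\mathcal T$ of side $r_n$, multiply by $r_n^{b-d+2}$, and sum over $n$. The resulting geometric series converge because $b>d-2$.

For (iii), take a probability measure $\rho$ of finite energy carried by $K\cap Q$ for some $Q$. With sums over the subcubes of side $r_n$,
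\[
 1=\Big(\sum_{Q'}\rho(Q')\Big)^2\le\sum_{Q'}t(Q')\cdot\sum_{Q'}\mathcal E_{Q'}(\rho).
\]
The last factor is a tail of the convergent series $\mathcal E_Q(\rho)$. Hence $\sum_{Q'}t(Q')\to\infty$ as $n\to\infty$, and (i) gives the claim. \qed

\section{The Hilbert--Schmidt Estimate}\label{app:kernel}

Here we prove Proposition \ref{prop:kernel}. We repeatedly use that $g(x,r)$ decreases in $r$. By Lemma \ref{lem:green}, it changes by a bounded factor when $r$ is doubled or $x$ is moved by $O(r)$.

\emph{Lower bound.} For $Q\in\mathcal Q_\nu$ of side $\ell$, choose $x_Q\in M_\nu$ within distance $\ell$ of $Q\cap M$. Let
\[
 U_Q=\{(x,y):x,y\in M_\nu\cap\BB(x_Q,\ell),\ |x-y|\ge\varepsilon\ell\}.
\]
By \eqref{eq:growth}, $\nu(\BB(x_Q,\ell))\asymp\ell^a/g_Q$, while $\nu(\BB(x,\varepsilon\ell))\lesssim\varepsilon^{a+d-2}\ell^a/g_Q$ for $x\in M_\nu\cap\BB(x_Q,\ell)$. For a small fixed $\varepsilon$ we thus have $(\nu\otimes\nu)(U_Q)\gtrsim(\ell^a/g_Q)^2$. On $U_Q$, \eqref{eq:sandwich} gives
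\[
 \widetilde R_K\ge\widetilde R_{K\cap Q}\gtrsim g_Q^2\Capa(K\cap Q)=g_Q\gamma(Q).
\]
The sets $U_Q$ have bounded overlap, which proves the lower bound.

\emph{A pointwise bound.} For $x\in M_\nu$ put
\[
 K_j(x)=K\cap\BB(x,r_j),\qquad g_j(x)=g(x,r_j),\qquad\eta_j(x)=h_{K_j(x)}(x).
\]
Let $\gamma_j(x)$ be the sum of $\gamma(Q)$ over the cubes of side $r_j$ that meet $M\cap\BB(x,r_j)$. There are boundedly many of these, and they belong to $\mathcal Q_\nu$. By subadditivity, $g_j(x)\Capa(K_j(x))\lesssim\gamma_j(x)$.

For distinct $x,y\in M_\nu$ define $n=n(x,y)$ by $2r_n\le|x-y|<4r_n$. The set $K$ is the union of $K_n(x)$, $K_n(y)$ and the sets
\[
 E_j=K_j(x)\setminus\big(K_{j+1}(x)\cup K_n(y)\big),\qquad0\le j<n .
\]
For $z\in\overline{E_j}$ we have $r_j/2\le|z-x|\le r_j$ and $|z-y|\ge r_n$. It follows that $|z-x|\le5|z-y|$. So $\widetilde G(x,z)$ and $\widetilde G(z,y)$ are both $\lesssim g_j(x)$, and \eqref{eq:sandwich} gives $\widetilde R_{E_j}(x,y)\lesssim g_j(x)\gamma_j(x)$.

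On the closure of $K_n(x)$ we have $\widetilde G(\cdot,y)\lesssim g_n(x)$, so $\widetilde R_{K_n(x)}(x,y)\lesssim g_n(x)\eta_n(x)$. The set $K_n(y)$ is treated by symmetry. Altogether,
\begin{equation}\label{eq:pointwise}
 \widetilde R_K(x,y)\lesssim g_n(x)\eta_n(x)+g_n(y)\eta_n(y)+\sum_{j<n}g_j(x)\gamma_j(x).
\end{equation}

\emph{Integration.} Put $v_n=r_n^a/g_n$ and $w_n=r_n^ag_n=v_ng_n^2$. Since $\psi(x,r)$ increases with $r$,
\[
 v_{n+1}\le v_n/2,\qquad w_{n+1}\ge2^{d-2-a}w_n .
\]
The Cauchy--Schwarz inequality with geometric weights therefore gives
\[
 \sum_nv_n\Big(\sum_{j<n}g_j\gamma_j\Big)^2\lesssim\sum_jw_j\gamma_j^2 .
\]
By \eqref{eq:growth}, $\nu\{y:n(x,y)=n\}\lesssim v_n(x)$. We square \eqref{eq:pointwise} and integrate, using the symmetry of $n(x,y)$ for the second term. The result is
\begin{equation}\label{eq:integrated}
 J_\nu(K)\lesssim\sum_n\int w_n\big(\eta_n^2+\gamma_n^2\big)\,\D\nu .
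\end{equation}
A cube $Q$ contributes to $\gamma_n$ on a set of $\nu$-measure $\lesssim\ell(Q)^a/g_Q$, on which $w_n\asymp\ell(Q)^ag_Q$. Hence
\begin{equation}\label{eq:gammasum}
 \sum_n\int w_n\gamma_n^2\,\D\nu\lesssim\sum_{Q\in\mathcal Q_\nu}\ell(Q)^{2a}\gamma(Q)^2 .
\end{equation}

It remains to estimate $\eta_n$, which we do in two ways. First, $\eta_n(x)^2\le\eta_n(x)\le\sum_Qh_{K\cap Q}(x)$, the sum being over the cubes in $\gamma_n(x)$. Since $h_E=\int\widetilde G(\cdot,z)\psi(z)\,\D\rho_E(z)$, the second bound in \eqref{eq:growth} gives
\[
 \int_{\dist(x,Q\cap M)<\ell(Q)}h_{K\cap Q}(x)\,\D\nu(x)\lesssim\ell(Q)^a\Capa(K\cap Q).
\]
Thus $\sum_n\int w_n\eta_n^2\,\D\nu\lesssim\sum_{Q\in\mathcal Q_\nu}\ell(Q)^{2a}\gamma(Q)$. Together with \eqref{eq:integrated}, \eqref{eq:gammasum} and $\gamma\lesssim1$, this proves the upper bound in \eqref{eq:kernel}.

Second, points are polar, so countable subadditivity and \eqref{eq:sandwich} give
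\[
 \eta_n(x)\le\sum_{j\ge n}h_{K_j(x)\setminus K_{j+1}(x)}(x)\lesssim\sum_{j\ge n}\gamma_j(x).
\]
If $d-2>a$, then $w_{n+1}\ge2w_n$, and the Cauchy--Schwarz inequality gives $\sum_nw_n\eta_n^2\lesssim\sum_jw_j\gamma_j^2$. The last statement of the proposition now follows from \eqref{eq:integrated} and \eqref{eq:gammasum}. \qed

\section{A Formula for the Mutual Information}\label{app:formula}

We prove Proposition \ref{prop:formula} by differentiating in the mass. Equip $\HH=H^{-1}(\R^d)$ with the inner product $\langle f,G_\alpha f'\rangle$, where $\alpha\ge m^2$. For a closed subspace $Y$, let $\Pi_Y$ be the orthogonal projection onto $Y$. Put $R_Y^\alpha=e^*\Pi_Ye$, where $e:L^2\to\HH$ is the inclusion, so that $e^*=G_\alpha$. For $Y=\HH_E$ this is the operator with kernel $R_E^\alpha$.

If $Y$ has a finite basis $(f_i)$ with Gram matrix $\Gamma_Y=(\langle f_i,G_\alpha f_k\rangle)$, then
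\[
 \tr R_Y^\alpha=\sum_{i,k}(\Gamma_Y^{-1})_{ik}\langle G_\alpha f_i,G_\alpha f_k\rangle_{L^2}=-\partial_\alpha\log\det\Gamma_Y .
\]
For finite-dimensional $Y\subset\HH_A$ and $Y'\subset\HH_B$, the mutual information is
\[
 I_\alpha(Y:Y')=\frac12\log\frac{\det\Gamma_Y\det\Gamma_{Y'}}{\det\Gamma_{Y+Y'}},
\]
where the basis of $Y+Y'$ is the union of the two bases. Hence
\begin{equation}\label{eq:derivative}
 -\partial_\alpha I_\alpha(Y:Y')=\tfrac12\tr\big(R_Y^\alpha+R_{Y'}^\alpha-R_{Y+Y'}^\alpha\big).
\end{equation}

To pass to the limit, choose $\chi_A,\chi_B\in C_0^\infty$ with disjoint supports, equal to one near $A$ and $B$ respectively. Define $U:\HH_A\oplus\HH_B\to\HH$ by $U(f,f')=f+f'$. We have $f=\chi_A(f+f')$ and $f'=\chi_B(f+f')$. So $U$ is bounded below, uniformly in $\alpha\ge m^2$, and its range is $\HH_{A\cup B}$.

Write $U^*U=1+X$. The operator $X$ is off-diagonal, with entries
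\[
 \Pi_{\HH_A}\Pi_{\HH_B}=\Pi_{\HH_A}(-\Delta+\alpha)\,\chi_AG_\alpha\chi_B\,\Pi_{\HH_B}
\]
and its adjoint. The kernel of $\chi_AG_\alpha\chi_B$ is smooth and compactly supported, and each of its derivatives is $O(e^{-c\sqrt\alpha})$. The norms of $\HH$ for $\alpha$ and for $m^2$ differ at most by the factor $\sqrt\alpha/m$. Therefore $X$ is of trace class, with $\|X\|_1=O(e^{-c'\sqrt\alpha})$ for some $c'>0$. Moreover,
\[
 \Pi_{\HH_A}+\Pi_{\HH_B}-\Pi_{\HH_{A\cup B}}=UU^*-U(1+X)^{-1}U^*=UX(1+X)^{-1}U^* .
\]
In particular, $k^\alpha_{A,B}$ is of trace class.

Take increasing finite-dimensional subspaces $Y_k\subset\HH_A$ and $Y_k'\subset\HH_B$ with dense unions. Let $X_k$ be the compression of $X$ to $Y_k\oplus Y_k'$, extended by zero. Then $X_k\to X$ in trace norm, $\|X_k\|_1\le\|X\|_1$, and $(1+X_k)^{-1}$ is bounded uniformly in $k$ and $\alpha$. The operator in \eqref{eq:derivative} for $Y_k,Y_k'$ is $e^*UX_k(1+X_k)^{-1}U^*e$. Its trace is $O(e^{-c'\sqrt\alpha})$ uniformly in $k$, and it converges to $\tr k^\alpha_{A,B}$.

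Finally, $I_\alpha(Y_k:Y_k')=-\frac12\log\det(1+X_k)\to0$ as $\alpha\to\infty$. We integrate \eqref{eq:derivative} over $[m^2,\infty)$ and let $k\to\infty$. The left-hand side increases to $I(A:B)$, and dominated convergence applies on the right. \qed

\section{Dirichlet Boundary Cubes in Five Dimensions}\label{app:five}

Let $d=5$ and impose Dirichlet conditions. We show that $\sum_W\ell(W)^4c_K(W)^2<\infty$, summed over Whitney cubes, implies $\sum_{Q\ \mathrm{boundary}}\ell(Q)^4\gamma(Q)^2<\infty$. We may discard finitely many large cubes.

Let $\omega$ be harmonic measure from $x_0$. We use three standard estimates for Lipschitz domains, see \cite{Dahlberg,JK}; the third is Dahlberg's reverse H\"older inequality. For $z\in\partial\Omega$, small $r$ and $s\le r$, and with a fixed $\beta>0$,
\begin{gather*}
 \psi(z,s)\lesssim(s/r)^\beta\psi(z,r),\qquad\omega(\BB(z,r))\asymp r^{3}\psi(z,r),\\
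 \int_{\BB(z,r)\cap\partial\Omega}\Big(\frac{\D\omega}{\D S}\Big)^2\D S\lesssim r^{-4}\,\omega(\BB(z,r))^2 .
\end{gather*}

Fix a boundary cube $Q$, and let $\mathcal W_k(Q)$ be the set of Whitney cubes in $Q$ of side $2^{-k}\ell(Q)$. For $W\in\mathcal W_k(Q)$, let $\Delta_W$ be the surface ball of radius $\ell(W)$ about a boundary point nearest to $W$. The first estimate gives $\psi_W\lesssim2^{-k\beta}\psi_Q$. The second and the Cauchy--Schwarz inequality give
\[
 \psi_W^2\ell(W)^2\lesssim\int_{\Delta_W}\Big(\frac{\D\omega}{\D S}\Big)^2\D S .
\]
For fixed $k$, the sets $\Delta_W$ have bounded overlap and lie in a surface ball of radius $O(\ell(Q))$ near $Q$. The second and third estimates therefore yield
\[
 \sum_{W\in\mathcal W_k(Q)}\psi_W^2\ell(W)^2\lesssim\psi_Q^2\ell(Q)^2 .
\]

By \eqref{eq:gamma}, $\Capa(K\cap W)\asymp\psi_W^2\ell(W)^3c_K(W)$. Subadditivity of $\Capa$ and the Cauchy--Schwarz inequality now give
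\begin{align*}
 \ell(Q)^2\gamma(Q)&\lesssim\sum_{k\ge1}\sum_{W\in\mathcal W_k(Q)}\frac{\psi_W}{\psi_Q}\cdot\frac{\psi_W\ell(W)}{\psi_Q\ell(Q)}\cdot\ell(W)^2c_K(W)\\
 &\lesssim\sum_{k\ge1}2^{-k\beta}\Big(\sum_{W\in\mathcal W_k(Q)}\ell(W)^4c_K(W)^2\Big)^{1/2}.
\end{align*}
For each $k$, the families $\mathcal W_k(Q)$ are disjoint for different $Q$. By Minkowski's inequality,
\[
 \sum_{Q}\ell(Q)^4\gamma(Q)^2\lesssim\sum_W\ell(W)^4c_K(W)^2 ,
\]
where $Q$ runs over the boundary cubes that were not discarded. \qed

\end{document}
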